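# Tight Solutions of Mean Payoff Games in Polynomial Time and Almost Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bipartite mean payoff game without 0-weight cycles, with $n$ vertices and integer weights of absolute value at most $W\ge2$. For every fixed $\varepsilon>0$ we compute a tight solution of its slack constraints deterministically, in time polynomial in $n$ and $\log W$, using $n(\log W)^{1+\varepsilon}(\log n)^{O(1)}$ bits of working memory. Other parameters give time $n^{35}(\log W)^{O(1)}$ with $n(\log nW)^{O(1)}$ bits. Both results extend to the 0-mean partition of arbitrary mean payoff games. Neither algorithm is strongly polynomial.

## 1 Introduction

This paper studies the time and memory needed to solve *mean payoff games* (MPGs) [4, 7]. Svensson and Vorobyov [14] associated a system of linear slack constraints with every bipartite MPG $G$ without 0-weight cycles. They proved that it has a *tight* solution with entries $O(nW)$, and found a tight solution in time $O(|G|\cdot n\cdot W)$. Their tightening loop needs little memory beyond the current solution, but it is only pseudopolynomial. Value iteration [2] has the same two features.

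In 2026 OpenAI gave a quasipolynomial algorithm [12] and then a polynomial one [13], based on a recursive price search. That search learns from all its earlier trials. The implementation in [10] keeps breakpoints from all of them, and their number is a polynomial of high degree. We answer two questions.

1. Can a tight solution be found in polynomial time with hardly more memory than is needed to write it down?
2. Must the saving in memory raise the exponent of $n$ in the running time?

For the first question, $n(\log W)^{1+\varepsilon}(\log n)^{O(1)}$ bits suffice for time $n^{O(1/\varepsilon)}(\log W)^{O(1)}$, for all weights. We know of no earlier polynomial algorithm with almost linear memory. For the second, $n(\log nW)^{O(1)}$ bits suffice for time $n^{35}(\log W)^{O(1)}$. When $\log W=n^{o(1)}$, this is time $n^{35+o(1)}$ and space $n^{1+o(1)}$.

The best explicit polynomial bounds we know of in the literature are $O(|E|+n^{58.70})$ operations for MPGs and $O(|E|+n^{40}(d+1))$ for parity games with $d$ priorities. Comin [3] derives both from algorithms of Hajiaghayi and Mittal [8]. They do not depend on $W$, whereas our exponent of $\log W$ is a large constant. We therefore claim a smaller running time only for $\log W=n^{o(1)}$. For small $W$ the pseudopolynomial algorithms remain faster.

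Our starting point is OpenAI's search [13], which we know, like [8], through the accounts in [3, 10]. From it we take the tree of trial prices, the medians at the leaves, the experts with several bids and a pivot, and the lending of wealth to recursive calls. We also take its analysis by reweighted distributions, which is a form of boosting [6]. Averaging over pivots appears in [3, 10]. We add four ingredients:

- The experts are *restarted* every few levels, so that almost all trials can be forgotten.
- A power of the side lengths of a cell replaces the counting of experts in it.
- Prices are computed by scanning the experts, with memory for a few vectors.
- Each stored price coordinate is replaced by a formula of constant length.

Fractional labels, and fewer bids near the leaves, give the exponent 35. All required properties of the search are proved below. A related line of work gave quasipolynomial algorithms in quasilinear space for parity games [5, 9].

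## 2 Preliminaries

### 2.1 Mean Payoff Games and Tight Solutions

An MPG is a digraph $G=(V,E,w)$ without sinks or parallel edges. Its $n\ge2$ vertices are divided between MAX and MIN, and $w:E\to\{-W,\dots,W\}$. The owner of the current vertex chooses the next edge. MAX maximizes the long-run mean weight and MIN minimizes it. Every vertex has a value, which is the mean of a simple cycle, and both players have optimal positional strategies [4, 7]. The *0-mean partition* separates the vertices of positive value from the others.

Let $G$ be bipartite (the players alternate) and have no 0-weight cycles. A vector $x$ satisfies the *slack constraints* if $x_v\ge w(v,u)+x_u$ for every MAX edge $(v,u)$, and $x_v\le w(v,u)+x_u$ for every MIN edge. An edge is *tight* if equality holds.

**Definition 1 (Tight Solution [14]).** A solution of the slack constraints is *tight* if $V$ can be partitioned into $X$ and $N$ so that:

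1. no MAX edge leaves $X$, and every MIN vertex in $X$ has a tight edge into $X$;
2. no MIN edge leaves $N$, and every MAX vertex in $N$ has a tight edge into $N$. □

In that case $N$ is the set of vertices of positive value. The tight edges in the definition force positive cycles in $N$ and negative cycles in $X$ [14, Proposition 7].

We use a random access machine with read-only input and write-only output. Space is the number of bits of working memory.

### 2.2 The Sign Search Problem

**Given:** integers $n\ge2$, $R\ge1$ and an oracle $z:\mathbb Z^n\to\{-1,1\}^n$. There are unknown integer vectors $p,q\in[-R,R]^n$ such that, for all $x$, $i$ and integers $t\ge0$,

$$
\begin{aligned}
x\ge p-t\mathbf 1,\quad x_i=p_i-t&\ \Longrightarrow\ z_i(x)=+1,\\
x\le q+t\mathbf 1,\quad x_i=q_i+t&\ \Longrightarrow\ z_i(x)=-1.
\end{aligned}\tag{1}
$$

**Find:** a sequence of queries containing some $x$ with $p\le x\le q$. □

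Throughout, $\Lambda=\lceil\log_2(2R)+(\log_2n)^2\rceil$.

## 3 Tight Solutions from Sign Search

Let $G$ be bipartite without 0-weight cycles, and put $M=(2n-1)W+1$. As in [1, 14], allow MAX to retreat with payoff $0$ and MIN with payoff $M$:

$$
F_v(x)=\begin{cases}\max\{0,\ \max_{(v,u)\in E}(w(v,u)+x_u)\},&v\in V_{\max},\\ \min\{M,\ \min_{(v,u)\in E}(w(v,u)+x_u)\},&v\in V_{\min}.\end{cases}
$$

The first proposition restates the existence proof of [14] in the form we need.

**Proposition 1.** *$F$ has an integer fixed point. Every integer fixed point $d$ is a tight solution with entries of absolute value at most $M+W$.*

*Proof.* The map $F$ is monotone. By bipartiteness it preserves the finite lattice of integer vectors with MAX entries in $[0,M+W]$ and MIN entries in $[-W,M]$. Hence it has a fixed point.

A fixed point $d$ lies in this lattice and satisfies the slack constraints. Its tight edges form an acyclic graph, since a tight cycle has weight $0$. Following options that attain $F_v(d)$, we reach a retreat within $n-1$ edges. Thus each $d_v$ is within $(n-1)W$ of $0$ or of $M$. Call the two classes $X$ and $N$.

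Entries in $N$ exceed entries in $X$ by more than $W$. So no MAX edge leaves $X$, no MIN edge leaves $N$, and no tight edge joins the classes. A MIN vertex in $X$ has $d_v<M$, and a MAX vertex in $N$ has $d_v>0$. Each of them therefore has a tight outgoing edge. □

**Proposition 2.** *Finding a tight solution reduces to one sign search with $R=O(n^2W)$. Each query is handled in $n^2\Lambda^{O(1)}$ time and $O(n\Lambda)$ space.*

*Proof.* Put $S=2n+1$, and let $\hat F$ be $F$ with all weights and retreat payoffs multiplied by $S$. Answer $z_v(x)=+1$ if $\hat F_v(x)>x_v$, and $z_v(x)=-1$ otherwise.

Take an integer fixed point $d$ of $F$. Number the vertices by $\rho:V\to\{1,\dots,n\}$ so that $\rho$ decreases along tight edges. Set $p=Sd-\rho$ and $q=Sd+\rho$.

An option attaining $F_v(d)$ has, in $\hat F_v(p)$, a value greater than $Sd_v-\rho(v)$. At a MIN vertex so do all other options, because their slack is at least $S$ after scaling. Hence $\hat F(p)>p$ in every coordinate. Symmetrically, $\hat F(q)<q$.

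The map $\hat F$ is monotone, and for $t\ge0$ we have $\hat F(p-t\mathbf1)\ge\hat F(p)-t\mathbf1$ and $\hat F(q+t\mathbf1)\le\hat F(q)+t\mathbf1$. This gives (1).

At each query, round $x/S$ to the nearest integer vector, and stop if that vector is a fixed point of $F$. If $p\le x\le q$, it equals $d$. □

## 4 Balanced Prices in Small Space

A *bidder* has a positive weight $\omega$, a sign $\sigma=\pm1$, and $k$ *bids* $(i_l,b_l)$ with integers $|b_l|\le B$, where $B\ge1$. At a *price* $y\in\mathbb R^n$ it has $k+1$ options. Bid $l$ has utility $\sigma(b_l-y_{i_l})$, and abstaining has utility $0$.

Given *labels* $v\in[-1,1]^n$, bid $l$ pays $\sigma v_{i_l}$ and abstaining pays $0$. Let $\mathrm{pay}(y,v)$ be the least payment among the options of maximum utility.

**Definition 2 (Balanced Price).** A price $y$ is *$\tau$-balanced* if $\sum\omega\,\mathrm{pay}(y,v)\le\tau\sum\omega$ for all $v\in[-1,1]^n$, where the sums run over all bidders. □

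Let $U(y)$ be a bidder's maximum utility, and let $\Phi(y)=\sum\omega\,U(y)$. This function is convex, and its directional derivative is $\Phi'(y;v)=-\sum\omega\,\mathrm{pay}(y,v)$. The next proof uses the subgradient method and the threshold rounding of discrete convex analysis [11].

**Proposition 3.** *Fix $k$ and $\tau>0$. Given at most $\mathcal N$ bidders with integer weights, a $\tau$-balanced integer price with $\|y\|_\infty\le3nB$ can be found in $O(\log^3 2B)$ scans of the bidders. The space is $O(n\log(nB\mathcal N))$ plus $O(1)$ numbers as long as the total weight. A scan takes $O(\mathcal N+n\log n)$ operations and binary searches.*

*Proof.* Normalize the total weight to 1, and round each weight down to a multiple of a power of two of order $\tau/\mathcal N$. We can make this change the total payment by at most $\tau/2$. It then suffices to achieve $\Phi'(y;v)\ge-\tau/2$ for the rounded weights.

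Let $D_i$ be $1/n$ plus the weight of the bidders that bid on $i$, rounded up to a power of two. Then $\sum D_i\le2(k+1)$. Write $\|g\|^2=\sum g_i^2/D_i$. Choosing a best option for each bidder gives a subgradient $g$ of $\Phi$ with $|g_i|\le D_i$ and $\|g\|_1\le1$. Hence $\|g\|\le1$.

We maintain a point $y$, a power of two $\Delta$, and a vector $g$ that is zero or an average of such subgradients. The invariant is

$$\Psi(y)\le\inf\Psi+\Delta,\qquad\text{where }\Psi(x)=\Phi(x)-\langle g,x\rangle .$$

Initially $y=g=0$ and $B\le\Delta<2B$.

To halve $\Delta$, start from $y_0=y$ and make $I$ steps $y_{t+1}=y_t-(\Delta/8)D^{-1}\xi_t$. Here $D=\mathrm{diag}(D_i)$, and $\xi_t$ is the subgradient of $\Psi$ at $y_t$ obtained as above, so $\|\xi_t\|\le2$. If some $\Psi(y_t)<\Psi(y)-\Delta/4$, replace $y$ by $y_t$ and start again. By the invariant this happens at most three times.

Otherwise let $\bar\xi$ be the average of $\xi_0,\dots,\xi_{I-1}$. Expanding the steps gives

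$$\frac1I\sum_t\langle\xi_t,y-y_t\rangle=\frac\Delta{16}\Big(I\|\bar\xi\|^2-\frac1I\sum_t\|\xi_t\|^2\Big).$$

Averaging the subgradient inequalities therefore yields, for all $x$,

$$\Psi(x)\ge\Psi(y)+\langle\bar\xi,x-y\rangle-\frac\Delta2+\frac{\Delta I}{16}\|\bar\xi\|^2 .$$

So the invariant holds for $g+\bar\xi$ and $\Delta/2$. The vector $g+\bar\xi$ is again an average of subgradients of $\Phi$. Taking $x=y$ gives $\|\bar\xi\|^2\le8/I$, and hence $\|\bar\xi\|_1\le4\sqrt{(k+1)/I}$.

After $O(\log2B)$ halvings we have $\Delta\le\tau/8$. If $I$ is a large enough power of two of order $\log^22B$, we also have $\|g\|_1\le\tau/4$. All numbers are dyadic and have $O(\log(nB\mathcal N))$ bits.

Next consider $\lfloor y+\vartheta\mathbf1\rfloor$ for $\vartheta\in[0,1)$. At this point a bidder's utility is $\lceil U(y)-\vartheta\rceil$ or $\lfloor U(y)+\vartheta\rfloor$, according to its sign. The mean of $\Psi$ over $\vartheta$ is therefore $\Psi(y)$. There are at most $n+1$ roundings, and each bidder's utility changes at most once, so one scan evaluates them all. Replace $y$ by the best one.

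All utilities at $y$ are now integers, so $\Phi$ is linear on the segment from $y$ to $y+v/2$. Consequently

$$\Phi'(y;v)=2\big(\Phi(y+v/2)-\Phi(y)\big)\ge-\|g\|_1-2\Delta\ge-\tau/2 .$$

Finally, sort $0,y_1,\dots,y_n$ and shorten every gap longer than $2B+1$ to $2B+1$, keeping $0$ fixed. No comparison between options changes, and now $\|y\|_\infty\le3nB$. □

Join $i$ to $i'$ if some bidder has bids on $i$ and $i'$ of equal utility. Join $i$ to an extra *ground* vertex if $y_i=0$ or some bid on $i$ has utility $0$. Call $y$ *anchored* if this graph is connected.

**Proposition 4.** *With $O(n)$ further scans, the price in Proposition 3 can be made anchored.*

*Proof.* Take a component that does not contain the ground. Translate it so that one of its coordinates approaches $0$, and stop when an edge to another component appears. The shift is an integer. Ties are kept and no strict comparison is reversed. Hence the sets of best options only grow, and payments only decrease.

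After at most $n$ translations the graph is connected. Paths from the ground then show that $\|y\|_\infty\le2nB$. □

## 5 Cells of Difference Constraints

Consider integer vectors with $K$ coordinates, the last of which is $0$. A *cell* is a finite nonempty set $P$ of such vectors, defined by integer bounds on the differences $a_l-a_{l'}$. Let $u_{ll'}=\max_{a\in P}(a_l-a_{l'})$. These numbers are the shortest path distances in the constraint graph.

To *split* $P$, partition the range of each difference into intervals. The *parts* are the nonempty subsets of $P$ obtained by prescribing one interval for each difference.

Given $\tau>0$, choose an integer $\kappa\ge1$ with $(1-\frac1{2K})^{\kappa-1}\le\tau/4$. Define

$$\mathrm{size}(P)=\prod_{l<l'}(u_{ll'}+u_{l'l}+1)^\kappa\ \ge1 .$$

Put $\bar a_l=\frac1K\sum_ju_{lj}$. The *centre* of $P$ is the vector with coordinates $\lfloor\bar a_l\rfloor-\lfloor\bar a_K\rfloor$.

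**Proposition 5.** *The centre belongs to $P$. In every split, the sizes of all parts sum to at most $\mathrm{size}(P)$. The sizes of the parts that miss the centre sum to at most $(\tau/4)\,\mathrm{size}(P)$.*

*Proof.* Fix $l<l'$, and let $L=u_{ll'}+u_{l'l}+1$. By the triangle inequality each $u_{lj}-u_{l'j}$ lies in $[-u_{l'l},u_{ll'}]$. The choices $j=l$ and $j=l'$ give the two endpoints. Thus $\bar a_l-\bar a_{l'}$ is at distance at least $(L-1)/K$ from both endpoints.

The corresponding difference of the centre is the floor or the ceiling of this number, so the centre lies in $P$. A subinterval that avoids this difference contains at most

$$\min\{L-1,\ (1-1/K)L+1\}\le(1-\tfrac1{2K})L$$

integers.

Let $\Pi(P)=\mathrm{size}(P)^{1/\kappa}$. For a part $P'$, the number $\Pi(P')$ is at most the product of the cardinalities of its prescribed intervals. Hence $\sum\Pi(P')\le\Pi(P)$. A part that misses the centre has $\Pi(P')\le(1-\frac1{2K})\Pi(P)$. Both claims follow from $\mathrm{size}(P')=\Pi(P')^{\kappa-1}\Pi(P')$. □

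## 6 Price Search with Restarts

**Parameters.** Let $\eta=2/25$ and $\lambda=-\ln(1-\eta)$. For $k\in\{3,4,5,6\}$ take $\delta,s,r$ from the table below, and put

$$c=\frac1{2r},\qquad\tau=\frac c{100},\qquad\theta=\frac4{1+3\delta},\qquad\alpha=\frac\theta2,\qquad C=\theta^k\Big(\theta+\frac1{s\delta}\Big),$$

$$\chi=1-(1-\delta)^k,\qquad\gamma=\chi\ln\frac{1+\eta}{1-\eta}-\lambda .$$

| $k$ | $\delta$ | $s$ | $r$ | $r\le$ | $\gamma r\ge$ | $5(1+s)(1+\ln4r)\le$ | $\frac53C(\gamma+\lambda)\le$ |
|---|---|---|---|---|---|---|---|
| 6 | 0.135 | 4.5 | 39000 | $\alpha^{30}$ | 381 | 357 | 372 |
| 5 | 0.155 | 1.5 | 21000 | $\alpha^{32}$ | 165 | 155 | 163 |
| 4 | 0.185 | 0.5 | 18000 | $\alpha^{39}$ | 111 | 92 | 88 |
| 3 | 0.230 | 0.2 | 24000 | $\alpha^{60}$ | 90 | 75 | 47 |

The last four columns follow by substitution. In every row,

$$\tfrac15\gamma r\ge(1+s)(1+\ln4r),\qquad\tfrac35\gamma r\ge C(\gamma+\lambda).\tag{2}$$

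**The Tree.** The algorithm traverses a tree depth first. Its inner levels form four segments, which use $k=6,5,4,3$ in this order from the root. Segment $k$ has $H_k=\lceil f_k\log_\alpha n\rceil$ levels, where

$$(f_6,f_5,f_4,f_3)=(0.927,\ \tfrac1{32},\ \tfrac1{39},\ \tfrac1{60}).$$

The leaves have depth $H=\sum H_k=O(\log n)$. Write $\alpha_j$ for the value of $\alpha$ at depth $j$. Since $\sum f_k>1$,

$$\prod_{j<H}\alpha_j>n.\tag{3}$$

Cut the segments into *blocks* of at most $h$ consecutive levels, with at most $H/h+4$ blocks in total. The integer $h\ge1$ is chosen in Section 8. A node on the first level of a block is a *restart node*. Together with its descendants in that block it forms a *run*. The other inner nodes are *ordinary*.

An ordinary node makes $r$ *probes*. A restart node makes $r_0=c_0\Lambda$ probes, for a large enough integer constant $c_0$. Each probe chooses a price and calls one child. A node of depth $j$ knows the current prices $y^0,\dots,y^{j-1}$ of its ancestors, and returns one label vector for each of them.

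**Labels.** At a leaf, let $x_i$ be the $\lceil H/2\rceil$-th smallest of $y^0_i,\dots,y^{H-1}_i$, and query $x$. The label of coordinate $i$ for $y^j$ is $\mathrm{sign}(x_i-y^j_i)$ if $x_i\ne y^j_i$, and $z_i(x)$ otherwise.

An inner node averages the labels that its children return for a given ancestor. It multiplies the average by $5/3$, clips it to $[-1,1]$, and returns it.

**Experts.** Let $A_j=(21n)^jR$, so that $A_j=2^{O(\Lambda)}$ for $j\le H$. Consider a run that starts at depth $j_0$. An *expert* $e$ consists of a sign $\sigma$, indices $i_0,\dots,i_k$, and integers $a_0,\dots,a_k\in[-3A_{j_0},3A_{j_0}]$. Indices may repeat, and $i_0$ is the *pivot*.

At a node of depth $j$, the expert holds wealth $\omega(e,f)>0$ in each of the following accounts $f$:

- the *reserve* $*$, which does not bid;
- the *base account*, with bids $(i_l,a_l)$ for $1\le l\le k$;
- for each $j_0\le j'<j$, *account $j'$*, with bids $(i_l,\ a_l-a_0+y^{j'}_{i_0})$ for $1\le l\le k$.

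The accounts other than $*$ are *active*. A restart node creates new experts, with wealth 1 in both of their accounts.

Two experts with the same sign and indices are *equivalent* if, at every probe of the run so far and in every account active there, their options compare in the same way ($<$, $=$ or $>$). Append a zero coordinate to $(a_0,\dots,a_k)$. Each comparison then tests a difference of two coordinates against an integer. So the equivalence classes are cells with $K=k+2$, and each probe splits them. The rules below give equivalent experts equal wealth.

**Probe.** At depth $j$ a probe has three steps.

1. *Price.* For each cell $P$ and active account $f$, form a bidder with the sign and bids of the centre of $P$ in account $f$. Its weight is $\mathrm{size}(P)$ times the wealth of the centre in $f$. Compute a $\tau$-balanced price $y^j$ by Proposition 3.
2. *Call.* Lend $c\,\omega(e,f)$ to each account $f$ of the child. Lend a further $c\,\omega(e,*)$ to its new account $j$. Let $\mu'(e,f)$ be the factor by which the child multiplies its account $f$. A child outside the run returns the loans unchanged, so $\mu'=1$.
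3. *Update.* Let $v$ be the label vector returned for $y^j$, and let $\mathrm{pay}$ be the payment of $(e,f)$ at $(y^j,v)$. Multiply $\omega(e,f)$ by

$$
\begin{cases}(1-c)(1+\eta\,\mathrm{pay}-\tau)+c\,\mu'(e,f),&f\text{ active},\\ 1-2c+c\,\mu'(e,*)+c\,\mu'(e,j),&f=*.\end{cases}\tag{4}
$$

By induction, bids at depth $j$ have absolute value at most $7A_j$, and $\|y^j\|_\infty\le A_{j+1}$.

**Proposition 6.** *When a restart node finishes, every account of every expert holds at most $2^{O(\Lambda)}$.*

*Proof.* Define the *mass* of a wealth function that is constant on cells as $\sum_{P,f}\mathrm{size}(P)\,\omega(P,f)$. By Proposition 5, splitting cells never increases it. We show, from the bottom of the run upward, that no node increases the mass it receives. By induction this holds for the loans. The retained reserve is unchanged.

It remains to consider the retained active wealth. Let $P$ be a cell before the probe, and let $P'$ range over its parts after the comparisons at $y^j$. Proposition 5 gives, in each active account,

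$$\sum_{P'}\mathrm{size}(P')\big(1+\eta\,\mathrm{pay}(P')-\tau\big)\le\mathrm{size}(P)\big(1+\eta\,\mathrm{pay}(\text{centre of }P)-\tau+\tau/2\big).$$

The price is balanced for every $v$. Summing with the wealths as coefficients therefore multiplies the mass by at most $1+\eta\tau-\tau/2<1$.

The initial mass is $2^{O(\Lambda)}$, and every cell has size at least 1. □

## 7 Correctness of the Search

Fix the complete execution. We argue for $p$, using experts of sign $+1$. The argument for $q$ is obtained by negating all prices, values and labels. Write $\mathrm{ex}_i(y)=p_i-y_i$.

### 7.1 Errors and States

For an integer $t\ge0$, define the *error* $\mathrm{err}(t)$ of a node as follows. At a leaf it is $0$ if $x\ge p-t\mathbf1$, and $1$ otherwise. At an inner node it is $\psi(\beta)$, where $\beta$ is the mean of the children's errors at $t$ and

$$\psi(\beta)=\min\{1,\ \max\{0,\ \tfrac53(\beta-\tfrac15)\}\}.$$

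Errors are nonincreasing in $t$.

**Proposition 7.** *If a node returns $v$ for an ancestor's price $y$, and $\mathrm{ex}_i(y)\ge t$, then $v_i\ge1-2\,\mathrm{err}(t)$.*

*Proof.* At a leaf of error $1$ there is nothing to prove. At a leaf of error $0$ we have $x_i\ge p_i-t\ge y_i$. Either $x_i>y_i$, or (1) gives $z_i(x)=1$.

At an inner node, the claim follows by induction from $\frac53(1-2\beta)=1-2\cdot\frac53(\beta-\frac15)$. □

We now define the *states* $(t,\pi)$ of the nodes, where $\pi$ is a distribution on the indices. The root has one state, with $t=0$ and $\pi$ uniform.

Take a state $(t,\pi)$ and a probe with price $y$. Arrange the indices on $[0,1)$ as intervals of lengths $\pi(i)$, in nonincreasing order of $\mathrm{ex}_i(y)$. Let $i(\zeta)$ be the index at position $\zeta$, and put $t(\zeta)=\mathrm{ex}_{i(\zeta)}(y)$. Multiply the mass in $[0,\delta)$ by 4 and normalize. This gives a distribution $\pi'\le\theta\pi$.

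- The probe is *light* if $\pi\{i:\mathrm{ex}_i(y)>t\}\le\delta$. The child then gets the state $(t,\pi')$.
- Otherwise the probe is *heavy*. The child gets all states $(t(\zeta),\pi')$ with $0\le\zeta<\delta$. Here $t(\zeta)>t$.

In both cases, an index whose excess is greater than the child's threshold lies entirely in $[0,\delta)$.

**Proposition 8.** *For every state $(t,\pi)$ of a leaf, $\mathrm{err}(t)=0$.*

*Proof.* Suppose $x_i<p_i-t$. Then $\mathrm{ex}_i(y^j)>t$ for at least $H/2$ depths $j$. Thresholds never decrease along the path, so the whole mass of $i$ was multiplied by 4 at each of these depths. Hence $\pi(i)\ge\frac1n\prod_j\alpha_j>1$ by (3), a contradiction. □

### 7.2 Errors Force Gains

Fix a run and a state $(t_0,\pi_0)$ of its restart node. An expert is *true* if its sign is $+1$ and $a_l=p_{i_l}-t_0$ for all $l$. These values are in range, because $0\le t_0\le R+A_{j_0}$. We identify a true expert with its indices $(i_0,\mathbf i)$, where $\mathbf i=(i_1,\dots,i_k)$.

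Each state $(t,\pi)$ in the run that descends from $(t_0,\pi_0)$ comes with an active account $f$ and a pivot $i_0$. They are chosen so that, for every $\mathbf i$, bid $l$ of $(i_0,\mathbf i)$ in account $f$ has utility $\mathrm{ex}_{i_l}(y)-t$. At the restart node, take the base account and any pivot. A light probe keeps both. A heavy probe at depth $j$ uses account $j$ and pivot $i(\zeta)$.

Let $\mu(e,f)$ be the factor by which a node multiplies an account. Put $\mathcal L=\ln(1+c\mu/2)\ge0$. The *gain* of the node in this state is

$$\Omega=\mathbb E_{\mathbf i\sim\pi^k}\,\mathcal L\big((i_0,\mathbf i),f\big)+s\,\mathbb E_{e\sim\pi^{k+1}}\,\mathcal L(e,*).$$

**Proposition 9.** *In every state of an ordinary node, $\Omega\ge C(\gamma+\lambda)\,\mathrm{err}(t)$. In every state of a restart node, $\mathrm{err}(t)=0$.*

*Proof.* We use induction from the leaves. Primes refer to the child of a probe at depth $j$. A child outside the run has error $0$ in all its states, by induction or by Proposition 8. Thus every child satisfies

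$$\Omega'\ge C(\gamma+\lambda)\,\mathrm{err}'(t')\tag{5}$$

in each of its states $(t',\pi')$, with $\mu'=1$ if it is outside the run.

For one probe, define

$$
\begin{aligned}
Y&=\mathbb E_{\mathbf i\sim\pi^k}\ln(1+\eta\,\mathrm{pay}),\\
T&=\mathbb E_{\mathbf i\sim\pi^k}\,\mathcal L'\big((i_0,\mathbf i),f\big)+s\,\mathbb E_{e\sim\pi^{k+1}}\max\{\mathcal L'(e,*),\mathcal L'(e,j)\},
\end{aligned}
$$

where the payment is that of $(i_0,\mathbf i)$ in account $f$. We claim that

$$Y+T\ge\gamma\,\mathrm{err}'(t).\tag{6}$$

*Light probe.* Since $\pi'\le\theta\pi$, we have $\Omega'\le\theta^{k+1}T\le CT$. By (5), $T\ge(\gamma+\lambda)\,\mathrm{err}'(t)$.

A bid of maximum utility has excess at least $t$. Proposition 7 therefore gives

$$\mathrm{pay}\ge\min\{0,\ 1-2\,\mathrm{err}'(t)\}\ge-\mathrm{err}'(t).$$

By concavity of the logarithm, $Y\ge-\lambda\,\mathrm{err}'(t)$. This proves (6).

*Heavy probe.* Choose $\zeta$ uniformly in $[0,\delta)$, and let $\bar b$ be the mean of $\mathrm{err}'(t(\zeta))$. The distribution of the pivot $i(\zeta)$ is at most $\pi/\delta$. Hence the mean of $\Omega'$ is at most

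$$\Big(\frac{\theta^k}\delta+s\theta^{k+1}\Big)\,\mathbb E_{e\sim\pi^{k+1}}\max\{\mathcal L'(e,*),\mathcal L'(e,j)\}\le CT.$$

By (5), $T\ge(\gamma+\lambda)\bar b$.

Now sample $\mathbf i$ through $k$ independent uniform positions in $[0,1)$, and let $\zeta$ be the smallest position. If $\zeta<\delta$, all best options are bids of excess $t(\zeta)>t$. Proposition 7 and concavity then give

$$\ln(1+\eta\,\mathrm{pay})\ge\ln(1+\eta)-\mathrm{err}'(t(\zeta))\ln\frac{1+\eta}{1-\eta}.$$

If $\zeta\ge\delta$, the left side is at least $-\lambda$. Therefore

$$Y\ge\gamma-\ln\frac{1+\eta}{1-\eta}\int_0^\delta\mathrm{err}'(t(\zeta))\,k(1-\zeta)^{k-1}\,d\zeta .$$

The error is nondecreasing in $\zeta$, and the density is decreasing. By Chebyshev's integral inequality the integral is at most $\chi\bar b$. So $Y\ge\gamma-(\gamma+\lambda)\bar b$ and $Y+T\ge\gamma$. This proves (6).

*Summing over probes.* The two multipliers in (4) are at least

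$$(1-c)(1+\eta\,\mathrm{pay}-\tau)\,e^{\mathcal L'(e,f)}\qquad\text{and}\qquad(1-2c)\,e^{\max\{\mathcal L'(e,*),\,\mathcal L'(e,j)\}},$$

respectively. We also have

$$\ln(1+\eta\,\mathrm{pay}-\tau)\ge\ln(1+\eta\,\mathrm{pay})-2\tau,\qquad 2\tau-\ln(1-c)-s\ln(1-2c)\le\frac{1+s}r .$$

Suppose the node makes $r'$ probes, and let $\beta$ be the mean error of its children at $t$. From $\mathcal L\ge\ln\mu-\ln4r$ and (6) we obtain

$$\Omega\ge r'\Big(\gamma\beta-\frac{1+s}r\Big)-(1+s)\ln4r.\tag{7}$$

At an ordinary node $r'=r$, so (2) gives $\Omega\ge\gamma r(\beta-\frac15)$. Since also $\Omega\ge0$,

$$\Omega\ge\tfrac35\gamma r\,\psi(\beta)\ge C(\gamma+\lambda)\,\mathrm{err}(t).$$

At a restart node, $\Omega=O(\Lambda)$ by Proposition 6, and $(1+s)/r\le\gamma/10$ by (2). So (7) gives $r_0\gamma(\beta-\frac1{10})\le O(\Lambda)$. The constant in this bound does not depend on $r_0$ or $h$. For large enough $c_0$ we get $\beta\le\frac15$, which means $\mathrm{err}(t)=0$. □

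**Proposition 10.** *For every $h\ge1$, some leaf queries a point $x$ with $p\le x\le q$.*

*Proof.* The root is a restart node, so its errors at $t=0$ for $p$ and for $q$ both vanish. The function $\psi$ is nondecreasing and satisfies $\psi(\beta)+\psi(1-\beta)=1$. Hence a node whose two errors sum to less than 1 has a child with the same property. Following such children, we reach a leaf where both errors are 0. □

## 8 Time and Space

### 8.1 What Has to Be Stored

The *record* of a run lists the prices of its probes and the label vectors returned for them. We keep records only for the runs that meet the current path of the tree. A record is erased when its restart node returns. It contains at most

$$Q=2r_0\cdot39000^{\,h-1}$$

probes. Each node on the path also keeps running sums of its children's labels.

Cells and wealths are never stored. For a given sign and indices, the record determines $O(Qh)$ thresholds for each of the $O(1)$ differences. We enumerate the choices of one interval per difference. A shortest path computation on $K$ vertices discards empty choices and gives the size and centre of the others. Replaying (4) along the record gives the wealth of the centre.

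In both settings below, $Q=\Lambda^{O(1)}$ and the tree has $(n\Lambda)^{O(1)}$ leaves. The labels at one depth have a common denominator, at most $3^H$ times the number of leaves. So a label takes $O(\log n\Lambda)$ bits. Wealths have a common denominator and take $O(Q\log n\Lambda)$ bits, and a replay holds $O(h^2)$ of them at a time.

Thus the $n^{k+1}\Lambda^{O(1)}$ bidders of a probe can be scanned from the record. If prices are stored explicitly, each bidder takes time $\Lambda^{O(1)}$. Explicit prices cost $O(\Lambda)$ bits per coordinate, which we now reduce.

**Proposition 11.** *Suppose all prices are anchored and $Q=\Lambda^{O(1)}$. Then the prices of a record can be stored in $O(nQ\log n\Lambda)$ bits. Any coordinate can be recovered in polynomial time and $O(nQ\log\Lambda+\Lambda)$ space.*

*Proof.* Order the coordinates of a new price $y$ along a spanning tree rooted at the ground. Each $y_i$ then equals $0$, a bid $b_l$, or $y_{i'}+b_l-b_{l'}$ for an earlier $i'$.

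A bid is a signed sum of at most two centre coordinates and at most one earlier price coordinate. A centre coordinate multiplied by $K$ is a signed sum of $2K$ distances $u_{ll'}$, plus a bounded integer. Each distance is a sum of fewer than $K$ defining bounds of the cell. Each defining bound is either $3A_{j_0}$, or a signed sum of at most two earlier price coordinates plus $0$ or $\pm1$.

Hence $Ky_i$ is a linear combination, with bounded integer coefficients, of $1$, $A_{j_0}$ and $O(1)$ earlier coordinates of the same record. We store this formula, in $O(\log n\Lambda)$ bits, in place of $y_i$.

To recover a coordinate, evaluate all formulas in order modulo a prime greater than $K$. Do so for the first $O(\Lambda)$ such primes, reusing the space. Each prime has $O(\log\Lambda)$ bits. The coordinate has absolute value $2^{O(\Lambda)}$, so Chinese remaindering determines it. □

### 8.2 The Main Result

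**Theorem 1 (Tight Solutions in Small Space).** *Let $G$ be a bipartite MPG without 0-weight cycles, with $n$ vertices and integer weights of absolute value at most $W\ge2$. A tight solution with integer entries $O(nW)$ can be computed deterministically within either of the following bounds:*

1. *for any fixed $0<\varepsilon\le1$, time $n^{O(1/\varepsilon)}(\log W)^{O(1)}$ and space $O\big(n(\log W+\log^2n)^{1+\varepsilon}\log^2n\big)$;*
2. *time $n^{35}(\log W)^{O(1)}$ and space $n(\log nW)^{O(1)}$.*

*Proof.* By Propositions 1, 2 and 10, the search finds such a solution, with $\Lambda=\Theta(\log W+\log^2n)$.

By the table, $r^{H_6}=O(n^{27.81})$, and $r^{H_k}=O(n)$ for $k=5,4,3$. Each block multiplies the number of probes by at most a further $r_0$. So each level of segment $k$ has

$$O\big(n^{27.81+6-k}\;r_0^{H/h+4}\big)\tag{8}$$

probes. The case $k=3$ also bounds the number of leaves.

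1\. Take $h=\lceil(\varepsilon/2)\log_{39000}\Lambda\rceil$. Anchor all prices by Proposition 4, and store them as in Proposition 11. Then $r_0^{1/h}=2^{O(1/\varepsilon)}$, so (8) is $n^{O(1/\varepsilon)}\Lambda^4$. Also $Q=O(\Lambda^{1+\varepsilon/2})$. Each probe and each leaf therefore takes time polynomial in $n$ and $\Lambda$, with a degree independent of $\varepsilon$.

At most $H$ records are kept. They occupy

$$O(HnQ\log n\Lambda)=O(n\Lambda^{1+\varepsilon}\log^2n)$$

bits. The running sums of labels occupy $O(H^2n\log n\Lambda)$ bits, and $H^2=O(\Lambda)$. Only one price or leaf is computed at a time. This takes $O(n\Lambda+h^2Q\log n\Lambda)$ bits, in addition to the space for recovering a coordinate. All these terms are within the stated bound.

2\. Store prices explicitly, and do not anchor them. Take $h=\lceil c_1\log_2r_0\rceil$, where the constant $c_1$ is so large that $r_0^{H/h}\le2^{H/c_1}\le n^{0.09}$. Then $Q=\Lambda^{O(1)}$, so the space is $n\Lambda^{O(1)}$.

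By Proposition 3, a probe in segment $k$ takes time $n^{k+1}\Lambda^{O(1)}$. By (8), each segment takes time $n^{34.9}\Lambda^{O(1)}$. A leaf takes time $n^2\Lambda^{O(1)}$, so the leaves cost less. Powers of $\log n$ are absorbed by $n^{0.1}$. □

**Corollary 1.** *Both bounds of Theorem 1 hold for the 0-mean partition of an arbitrary MPG with integer weights. With an additional factor $O(n\log nW)$ in time, they hold for computing all values and optimal positional strategies.*

*Proof.* We use the reductions of [14, Section 2.2]. Replace $w$ by $(n+1)w-1$. Positive simple cycles stay positive, and all other simple cycles become negative. Give each vertex $v$ a relay, owned by the other player, with a single edge of weight 0 to $v$. Redirect to this relay every edge that enters $v$ from a vertex with the same owner as $v$. The new game is bipartite, has $2n$ vertices, and has no simple cycle of weight 0, which is all that Section 3 uses. Its edges can be generated from the input when needed.

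Distinct fractions with denominators at most $n$ differ by more than $1/n^2$. So bisection over thresholds with denominator $n^2$ finds each value with $O(\log nW)$ partitions.

For each value $\nu$, solve the threshold $\nu-1/n^2$, and keep MAX's choices at the vertices of value $\nu$. Under the combined strategy, values never decrease along a play. Every cycle therefore lies in one value class $\nu$, and its mean is at least $\nu$. The strategy for MIN is obtained symmetrically. □

## 9 Conclusions

Tight solutions can be found in polynomial time with memory close to their own length. With slightly more memory, the time is $n^{35+o(1)}$ whenever $\log W=n^{o(1)}$. The constants are far too large for practical use. We do not know whether the factor $(\log W)^\varepsilon$ can be removed from the space bound, or whether a strongly polynomial algorithm can work in almost linear space.

## References

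1. H. Björklund and S. Vorobyov. A combinatorial strongly subexponential strategy improvement algorithm for mean payoff games. *Discrete Applied Mathematics*, 155:210–229, 2007.
2. L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 38:97–118, 2011.
3. C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
4. A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory*, 8:109–113, 1979.
5. J. Fearnley, S. Jain, S. Schewe, F. Stephan, and D. Wojtczak. An ordered approach to solving parity games in quasi polynomial time and quasi linear space. In *SPIN*, 2017.
6. Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.
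7. V. A. Gurvich, A. V. Karzanov, and L. G. Khachiyan. Cyclic games and an algorithm to find minimax cycle means in directed graphs. *USSR Computational Mathematics and Mathematical Physics*, 28(5):85–91, 1988.
8. Hajiaghayi and Mittal. Preprint, 2026. Cited as reported in [3], where it is reference 8.
9. M. Jurdziński and R. Lazić. Succinct progress measures for solving parity games. In *LICS*, 2017.
10. T. Lu, H. Xiao, and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.
11. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
12. OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.
13. OpenAI. Preprint on strongly polynomial linear programming, 2026, Section 6 and Theorem 11. Cited as presented in [3, Section 4] and [10, Section 3.3.1].
14. O. Svensson and S. Vorobyov. Linear programming polytope and algorithm for mean payoff games. In *AAIM 2006*, LNCS 4041, pages 64–78, 2006.
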